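\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xs}{x_\star}
\newcommand{\fs}{f_\star}
\newcommand{\rbar}{\bar r}
\newcommand{\xbar}{\bar x}
\newcommand{\eeps}{\eta_\varepsilon}
\newcommand{\elo}{\eta_{\mathrm{lo}}}
\newcommand{\ehi}{\eta_{\mathrm{hi}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof that SGD Can Be Made Parameter-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmon and Hinder showed that bisecting over the step size of SGD solves
stochastic convex optimization with high probability, at only a
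double-logarithmic cost for not knowing the distance to the optimum. We give a
short, self-contained proof of this theorem, for the same algorithm with the
same parameters and with the same dependence on observed gradient norms. The
idea is to take the square root of the textbook SGD potential, which makes the
noise in each step bounded however far the iterates travel. One application of
Ville's inequality per scale then gives a single bound that implies both
localization and convergence.
\end{abstract}

\section{Introduction}

In stochastic convex optimization, the best step size for stochastic gradient
descent (SGD) depends on the distance $d_0$ from the initial point to a
minimizer, and this distance is rarely known. Parameter-free online learning
removes the need to know it, at the price of a logarithmic factor in the
error~\cite{mcmahan}. Carmon and Hinder~\cite[Theorem~2]{ch} reduced the price
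to a double logarithm for high-probability guarantees, and later showed that a
double logarithm is necessary~\cite{poa}.

Their algorithm is a bisection over the step size, but its analysis is
considerably more involved. The difficulty is a circularity: the noise in an SGD
step scales with the distance to the minimizer, and that distance is driven by
past noise. They resolve it in three stages. First, they specialize the stitched
empirical Bernstein inequality of Howard et al.~\cite[Theorem~4]{howard}, which
requires bounded increments. Second, they apply it to a family of projected
martingales, one for each possible scale of the distance. Third, they solve a
quadratic inequality to bound the distance, and substitute the result into a
separate error bound.

In this paper we replace all three stages with a direct argument. Write $d_t$
for the distance from the $t$th iterate to the minimizer and $\fs$ for the
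optimal value. We show that, with high probability, $T$ steps of SGD with step
size $\eta$ satisfy
\begin{equation}\label{eq:main}
d_t^2+2\eta\sum_{i<t}\bigl(f(x_i)-\fs\bigr)\le\Bigl(d_0+\frac{\rho}{2}\Bigr)^2
\qquad\text{for all }t\le T,
\end{equation}
where $\rho$ is an observable quantity, roughly $\eta$ times the root sum of
squared gradient norms. The circularity disappears when we track the
\emph{square root} of the left-hand side, because taking the root divides the
noise by a quantity at least as large as $d_t$. The only probabilistic result we
quote for the proof is Ville's inequality.

The analysis of the bisection also becomes shorter. Let $m$ be the larger of
$\rho$ and the maximum distance of an iterate from the initial point. Every bound
we need from~\eqref{eq:main} can be written in terms of $m$, and the algorithm's
final selection rule amounts to choosing the endpoint with the smaller $m$.

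Our Theorem~\ref{thm:main} recovers all conclusions of \cite[Theorem~2]{ch}, and
improves the localization constant from $6$ to $3$. One point of the statement
needs care. The double-logarithmic factor printed in that theorem differs from
the one used in its proof when $d_0$ is extremely small. We prove the version
from the proof, and show that the printed version is false in that regime.

\paragraph{Paper organization.} The rest of this section discusses related work
and fixes notation. Section~\ref{sec:inequality} proves~\eqref{eq:main}.
Section~\ref{sec:algorithm} states the algorithm and analyzes it on a good
event. Section~\ref{sec:rates} bounds the probability of that event and
concludes the theorem. Appendix~\ref{app:discussion} contains the counterexample
and an extension; the proof does not depend on it.

\subsection{Additional related work}

\paragraph{Analyses of parameter-free stochastic optimization.} The algorithm and
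the theorem are due to Carmon and Hinder~\cite{ch}. We also take from them the
idea of retaining $d_T^2$ in the error bound, the analysis of the doubling
scheme, and the union bound over step sizes. To our knowledge, the shortest
existing route to the theorem combines their proof with the noise bound of Ivgi,
Hinder and Carmon~\cite{dog}. That bound replaces the projected martingales by a
summation lemma, but it still rests on~\cite{howard} and leaves the third stage
in place. Later methods address other settings, such as a known bound on the
noise alone~\cite{attia} or model selection using function
values~\cite{lawrence}.

\paragraph{SGD on unbounded domains.} Known ways to break the circularity include
weighted moment generating functions~\cite{liu}, normalization by the running
maximum of the distance~\cite{eldowa}, and stopping times combined with Ville's
inequality~\cite{li}. For the present purpose we need two features together:
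$\rho$ depends on observed gradient norms, and $d_0$ has coefficient exactly one
in~\eqref{eq:main}.

\paragraph{Exponential supermartingales.} The ingredients of our supermartingale
are classical. Exponentiating a distance-like function is the basis of Hajek's
drift analysis~\cite{hajek} and of Pinelis's bounds for vector
martingales~\cite{pinelis}; see~\cite{law} for a use in stochastic approximation.
The inequality $e^{-y-y^2}\le1-y$ is a standard source of bounds in terms of
observed squares~\cite{cms,fan}, and our union bound over scales is the simplest
form of the stitching in~\cite{howard}. Our contribution is the choice of
potential to which they are applied, and the analysis that follows from it.

\subsection{Problem setup and notation}

Let $\X\subseteq\R^d$ be closed and convex, let $f:\X\to\R$ be convex with a
minimizer $\xs$, and put $\fs=f(\xs)$. Each oracle call at $x\in\X$ returns a
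fresh random vector $\mathcal O(x)$ whose mean $\nabla f(x)$ is a subgradient of
$f$ at $x$. The following assumption is in force throughout.

\begin{assumption}\label{ass:bounded}
There is a known $L>0$ such that $\norm{\mathcal O(x)}\le L$ almost surely for
every $x\in\X$.
\end{assumption}

A \emph{run} with step size $\eta>0$ and length $T\ge1$ starts at $x_0\in\X$ and
sets $x_{i+1}=\Pi_\X(x_i-\eta g_i)$, where $g_i=\mathcal O(x_i)$ and $\Pi_\X$ is
the Euclidean projection. We write
\[
d_t=\norm{x_t-\xs},\qquad G_t=\sum_{i<t}\norm{g_i}^2,\qquad
\rbar=\max_{i\le T}\norm{x_i-x_0},\qquad \xbar=\frac1T\sum_{i<T}x_i .
\]
Given a confidence parameter $c\ge1$, we also define
\begin{equation}\label{eq:defs}
\sigma=32\sqrt{cG_T+c^2L^2},\qquad \rho=\eta\sigma,\qquad m=\max\{\rho,\rbar\}.
\end{equation}
In the notation of~\cite{ch}, $\sigma=\sqrt{\alpha G_T+\beta}$ with
$\alpha=32^2c$ and $\beta=(32cL)^2$, and the bisection target is
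$\phi=\rbar/\sigma$. We call $\eta$ \emph{low} if $\eta\le\phi$, that is, if
$\rho\le\rbar$, and \emph{high} otherwise. Thus $m=\rbar$ for a low step size and
$m=\rho$ for a high one. When comparing runs we write $\rbar(\eta)$,
$\sigma(\eta)$ and so on.

\paragraph{Additional conventions.} The logarithm $\log$ has base $2$, and
$\log_+x=\max\{2,\log x\}$. The notation $O(\cdot)$ hides absolute constants.
\emph{Ville's inequality}~\cite{ville} states that a nonnegative supermartingale
with deterministic initial value $M_0>0$ satisfies
$\mathbb P(\sup_tM_t\ge aM_0)\le1/a$ for every $a>0$.

\section{A single inequality for SGD with a fixed step size}\label{sec:inequality}

This section concerns one run, with $\eta$, $T$ and $c$ fixed. Its main result is
the following.

\begin{proposition}\label{prop:main}
Inequality~\eqref{eq:main} holds with probability at least $1-e^{-c}\log(6T)$.
\end{proposition}

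Before giving the proof, we extract the three consequences that the algorithm
uses.

\begin{lemma}\label{lem:consequences}
Suppose that~\eqref{eq:main} holds, and let $D=d_0+m/2$. Then
\[
\norm{\xbar-\xs}\le D\qquad\text{and}\qquad f(\xbar)-\fs\le\frac{3Dm}{2\eta T}.
\]
If in addition $\eta$ is low, then $m\le4d_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:main}, $d_t\le D$ for all $t\le T$, which gives the first bound.
Jensen's inequality, \eqref{eq:main} at $t=T$, and $d_0-d_T\le\rbar\le m$ give
\[
2\eta T\bigl(f(\xbar)-\fs\bigr)\le D^2-d_T^2\le2D(D-d_T)\le3Dm .
\]
If $\eta$ is low, then $m=\rbar\le d_0+D=2d_0+m/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Let $Q_t$ denote the left-hand side of~\eqref{eq:main}, and let $\E_t$ denote
expectation given $g_0,\dots,g_{t-1}$.

\begin{lemma}\label{lem:supermartingale}
Fix $s\ge2\eta L$ and let $u_t=\sqrt{Q_t+s^2}$. Then
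$M_t=\exp\bigl(\frac{u_t}{s}-\frac{3\eta^2G_t}{2s^2}\bigr)$ is a supermartingale.
\end{lemma}

\begin{proof}
Since $\Pi_\X$ is nonexpansive and
$f(x_t)-\fs\le\inner{\nabla f(x_t)}{x_t-\xs}$,
\[
u_{t+1}^2-u_t^2\le2\eta\inner{\nabla f(x_t)-g_t}{x_t-\xs}+\eta^2\norm{g_t}^2 .
\]
Put $y=\eta\inner{g_t}{x_t-\xs}/(su_t)$. As $d_t\le u_t$, we have
$|y|\le\eta\norm{g_t}/s\le\frac12$. Concavity of the square root and $u_t\ge s$
give
\[
\frac{u_{t+1}-u_t}{s}\le\frac{u_{t+1}^2-u_t^2}{2su_t}
\le\E_ty-y+\frac{\eta^2\norm{g_t}^2}{2s^2}.
\]
Subtracting $3\eta^2\norm{g_t}^2/(2s^2)$ and exponentiating, we obtain%
\footnote{The last step is $\ln(1-y)+y+y^2\ge0$ for $y\le\frac12$. This function
vanishes at $0$ and has derivative $y(1-2y)/(1-y)$.}
\[
M_{t+1}/M_t\le\exp\bigl(\E_ty-y-y^2\bigr)\le e^{\E_ty}(1-y).
\]
The conditional mean of the right-hand side is $e^{\E_ty}(1-\E_ty)\le1$.
\end{proof}

Apply Ville's inequality with $a=e^c$ to each scale $s=2^j\eta L$, for integers
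$1\le j\le\log(6T)$, and note that $u_0\le d_0+s$. With probability at least
$1-e^{-c}\log(6T)$, all of these scales satisfy
\begin{equation}\label{eq:ville}
\sqrt{Q_t}\le d_0+(c+1)s+\frac{3\eta^2G_T}{2s}\qquad\text{for all }t\le T.
\end{equation}
The number $\rho/(16c)=2\eta\sqrt{G_T/c+L^2}$ lies in $[2\eta L,\,6T\eta L]$, so
one of the scales satisfies $\rho/(32c)\le s\le\rho/(16c)$. For this scale,
since $\eta^2G_T\le\rho^2/(32^2c)$, the right-hand side of~\eqref{eq:ville} is at
most $d_0+\rho/8+3\rho/64\le d_0+\rho/2$. \qed

\section{The algorithm, and its analysis on a good event}\label{sec:algorithm}

Algorithm~1 below is \cite[Algorithm~1]{ch} with its subroutine written inline.
It uses the parameters of \cite[Theorem~2]{ch}, which correspond to taking
$c=C_k$ in round $k$, where
\begin{equation}\label{eq:Ck}
C_k=2k+\log\frac{60\log^2(6B)}{\delta}.
\end{equation}
Testing whether a step size is low costs one run. Step~6 and the output reuse
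runs that have already been made.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} (Carmon and Hinder). \emph{Input:} initial point $x_0$,
minimal step size $\eeps>0$, budget $B\in\mathbb N$, failure probability
$\delta\in(0,1)$.

\smallskip
For $k=2,4,8,\dots$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item If $k>B/4$, return $x_0$. (This is $\xbar(\eeps)$ with $T=1$.)
\item Set $T=\lfloor B/(2k)\rfloor$, $c=C_k$, $\elo=\eeps$ and
      $\ehi=2^{2^k}\eeps$.
\item If $\ehi$ is low, continue to the next $k$.
\item If $\elo$ is high, return $\xbar(\elo)$.
\item While $\ehi>2\elo$: if $\sqrt{\elo\ehi}$ is low, make it the new $\elo$;
      otherwise make it the new $\ehi$.
\item If $\rbar(\ehi)\le\rbar(\elo)\,\phi(\ehi)/\ehi$, return $\xbar(\ehi)$;
      otherwise return $\xbar(\elo)$.
\end{enumerate}
\end{minipage}}
\end{center}

Each pass through Step~5 halves $\log(\ehi/\elo)$. The loop therefore makes $k$
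passes, and ends with $\elo$ low and $\ehi=2\elo$ high. Every step size tested in
round $k$ has the form $2^j\eeps$ with $j\in\{0,\dots,2^k\}$. We may think of the
runs for all such pairs $(k,j)$ with $k\le B/4$ as generated in advance, with the
algorithm reading only those it needs.

Call a run \emph{good} if it satisfies~\eqref{eq:main} and also
\begin{equation}\label{eq:stall}
\rbar=0\quad\Longrightarrow\quad f(x_0)-\fs\le cLd_0/T .
\end{equation}
Let $\mathcal E$ be the event that the runs for all pairs $(k,j)$ are good.
Condition~\eqref{eq:stall} is needed only for the degenerate case in which the
projection keeps a run at $x_0$.%
\footnote{The proof of \cite[Lemma~3]{ch} divides by $\rbar(\ehi)$, and so does
not cover this case.}

\subsection{The bisection}

\begin{proposition}\label{prop:bisection}
On $\mathcal E$, if Algorithm~1 returns $\xbar=\xbar(\eta)$ in Step~4 or~6, then
either
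\begin{equation}\label{eq:case1}
\norm{\xbar-\xs}\le3d_0\quad\text{and}\quad
f(\xbar)-\fs\le\frac{9d_0\,\sigma(\eta')}{T}
\quad\text{for some }\eta'\in\{\eta,2\eta\},
\end{equation}
or $\eta=\eeps$ and
\begin{equation}\label{eq:case2}
\norm{\xbar-\xs}\le\eeps\sigma(\eeps)\quad\text{and}\quad
f(\xbar)-\fs\le\frac{2\eeps\sigma(\eeps)^2}{T}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:consequences}, conclusion~\eqref{eq:case1} holds whenever
\begin{equation}\label{eq:sufficient}
m(\eta)\le\min\{4d_0,\ \rho(\eta')\}\quad\text{for some }\eta'\in\{\eta,2\eta\},
\end{equation}
since then $D\le3d_0$ and $m(\eta)/\eta\le2\sigma(\eta')$.

In Step~4 the step size $\eta=\eeps$ is high, so $m=\rho=\eeps\sigma(\eeps)$. If
$m\le4d_0$, then~\eqref{eq:sufficient} holds with $\eta'=\eta$. Otherwise
$D\le m$, and Lemma~\ref{lem:consequences} gives~\eqref{eq:case2}.

In Step~6 we have $m(\ehi)=\rho(\ehi)$ and, by Lemma~\ref{lem:consequences},
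$m(\elo)=\rbar(\elo)\le4d_0$. The test in that step is equivalent to
\[
\rbar(\ehi)\,m(\ehi)\le\rbar(\ehi)\,m(\elo).
\]
If $\rbar(\ehi)>0$, it selects the endpoint with the smaller $m$,
so~\eqref{eq:sufficient} holds with $\eta'=\ehi$. If $\rbar(\ehi)=0$, the output
is $\xbar(\ehi)=x_0$, and~\eqref{eq:case1} follows from~\eqref{eq:stall} and
$\sigma\ge cL$.
\end{proof}

\subsection{The doubling scheme}

\begin{lemma}\label{lem:doubling}
Algorithm~1 makes at most $B$ oracle calls. On $\mathcal E$, it terminates with
$k\le2\log\log_+\frac{d_0}{\eeps L}$.
\end{lemma}

\begin{proof}
Let $k$ be the final index. Each earlier round makes one run, for a total of at
most $B/4+B/8+\dots+B/k=B/2-B/k$ calls (none if $k=2$). The final round makes at
most $k+2$ runs, hence at most $B/2+B/k$ calls.

The bound on $k$ is trivial for $k=2$. If $k\ge4$, then $\eta=2^{2^{k/2}}\eeps$
was low in round $k/2$. Lemma~\ref{lem:consequences} gives
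$32\eta L\le\rho(\eta)\le4d_0$, and so $2^{2^{k/2}}\le d_0/(\eeps L)$.
\end{proof}

\section{Guarantees for stochastic gradients}\label{sec:rates}

\subsection{The probability of the good event}

\begin{lemma}\label{lem:likely}
We have $\mathbb P(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{proof}
We first show that a run violates~\eqref{eq:stall} with probability at most
$e^{-c}$. We may assume that $f(x_0)-\fs>cLd_0/T$, and in particular $d_0>0$. The
variable $Z=\inner{\mathcal O(x_0)}{x_0-\xs}$ is at most $Ld_0$ and has mean at
least $f(x_0)-\fs$, so $p=\mathbb P(Z>0)\ge c/T$. By the optimality condition for
the projection, a step from $x_0$ that stays at $x_0$ has $Z\le0$. Hence
$\mathbb P(\rbar=0)\le(1-p)^T\le e^{-c}$.

Together with Proposition~\ref{prop:main} and~\eqref{eq:Ck}, this shows that a
run in round $k$ fails to be good with probability at most
$(1+\log(6B))e^{-C_k}\le4^{-k}\delta$. Finally,
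$\sum_{k\ge2}(2^k+1)4^{-k}\le1$.
\end{proof}

\subsection{Parameter-free rates}

\begin{theorem}[Carmon and Hinder]\label{thm:main}
Under Assumption~\ref{ass:bounded}, for any $\delta\in(0,1)$, $\eeps>0$ and
$B\in\mathbb N$, Algorithm~1 makes at most $B$ oracle calls and returns
$\xbar=\frac1T\sum_{i<T}x_i(\eta)$ for some $\eta\ge\eeps$. Let
\[
C=\log\frac1\delta+\log\log_+\Bigl(B\max\Bigl\{1,\frac{d_0}{\eeps L}\Bigr\}\Bigr).
\]
With probability at least $1-\delta$, we have
\[
T\ge\max\Biggl\{\frac{B}{8\log\log_+\frac{d_0}{\eeps L}},\,1\Biggr\},
\]
and either
\begin{equation}\label{eq:thm1}
\norm{\xbar-\xs}\le3d_0\quad\text{and}\quad
f(\xbar)-\fs=O\Biggl(\frac{d_0\sqrt{CG_T(\eta')+C^2L^2}}{T}\Biggr)
\end{equation}
for some $\eta'\in\{\eta,2\eta\}$, or $\eta=\eeps$ and
\begin{equation}\label{eq:thm2}
\norm{\xbar-\xs}=O\Bigl(\eeps\sqrt{CG_T(\eeps)+C^2L^2}\Bigr)\quad\text{and}\quad
f(\xbar)-\fs=O\Biggl(\frac{\eeps\bigl(CG_T(\eeps)+C^2L^2\bigr)}{T}\Biggr).
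\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:doubling} bounds the number of calls. By Lemma~\ref{lem:likely} we
may assume $\mathcal E$, so the final index satisfies
$k\le2\log\log_+\frac{d_0}{\eeps L}$.

If the algorithm returns in Step~1, then $T=1>B/(4k)$. Moreover, $\xbar=x_0$ and
$f(x_0)-\fs\le Ld_0$, so~\eqref{eq:thm1} holds because $C\ge1$.

Otherwise $k\le B/4$, and $T=\lfloor B/(2k)\rfloor\ge\max\{B/(4k),1\}$. Put
$\Lambda=C-\log\frac1\delta\ge1$. Since $k\le2\Lambda$ and
$\log(6B)\le4\log_+B$, we have
$C_k\le4\Lambda+6+2(\Lambda+2)+\log\frac1\delta\le16C$. Thus
$\sigma\le512\sqrt{CG_T+C^2L^2}$ for every run of the final round, and
Proposition~\ref{prop:bisection} gives~\eqref{eq:thm1} or~\eqref{eq:thm2}.
\end{proof}

We close by comparing the statement with \cite[Theorem~2]{ch}, which prints
\[
C_{\mathrm{pr}}=\log\frac1\delta+\log\log_+\frac{Bd_0}{\eeps L}
\]
in place of $C$. The two are equal when $d_0\ge\eeps L$, and within a factor of
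two when $d_0\ge\eeps L/\sqrt B$. The proof in \cite[Appendix~B.7]{ch} uses
$\log\frac{\log_+B}{\delta}+\log\log_+\frac{d_0}{\eeps L}$, which always lies
between $C$ and $2C$. Theorem~\ref{thm:main} therefore contains the result proved
there. Appendix~\ref{app:counter} shows that $C$ cannot be replaced by
$C_{\mathrm{pr}}$ for all $d_0$.

\appendix

\section{Additional discussion}\label{app:discussion}

\subsection{The factor $C$ for very small $d_0$}\label{app:counter}

We show that \cite[Theorem~2]{ch}, read with $C_{\mathrm{pr}}$, fails for every
choice of the hidden constant. Take $\X=\R$, $f\equiv0$, $x_0=\xs=0$, $L=2$,
$\eeps=1$ and $\delta=\frac14$, so that $C_{\mathrm{pr}}=3$ for every $B$. Fix
$K>0$. For a dyadic rational $x$, let $n(x)$ be the least integer $n\ge0$ with
$2^nx\in\mathbb Z$. If $x$ is dyadic and $|x|\le K\sqrt{n(x)+1}$, the oracle
returns $\pm(1+2^{-n(x)-1})$ with equal probabilities. Elsewhere it returns $0$.
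This oracle is unbiased and bounded by $L$.

Consider SGD with step size $1$, and let $\tau$ be the first time at which
$|x_t|>K\sqrt{t+1}$. For $t\le\tau$ we have $n(x_t)=t$, and $x_t$ is within
distance $1$ of a simple random walk. By the law of the iterated logarithm,
$\tau$ is almost surely finite. From time $\tau$ onward the oracle returns $0$,
so $G_T\le4\tau$ and $\xbar\to x_\tau$ as $T\to\infty$. Hence, for all large $T$,
with probability at least $\frac34$,
\begin{equation}\label{eq:counter}
\norm{\xbar-\xs}\ge\frac K2\sqrt{\tau+1}
\ge\frac K{12}\,\eeps\sqrt{C_{\mathrm{pr}}G_T+C_{\mathrm{pr}}^2L^2}>0 .
\end{equation}
On $\mathcal E$ no tested step size is low, since Lemma~\ref{lem:consequences}
would give $0<m\le4d_0=0$. For $B\ge8$ the algorithm then returns $\xbar(1)$ with
$T=\lfloor B/4\rfloor$. So for large $B$ its output satisfies~\eqref{eq:counter}
with probability at least $\frac12>\delta$. This violates the distance bound of
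the first alternative because $d_0=0$, and that of the second because $K$ is
arbitrary.

\subsection{Removing $\log\log B$ without gradient norm adaptivity}

Carmon and Hinder \cite[Appendix~D.2]{ch} also consider replacing $G_T$ by $L^2T$
in the bisection target. A $\log\log B$ term remains in their bound, and they
suggest that it may be removable. Our argument removes it.

Make this replacement in~\eqref{eq:defs}, keeping the term $c^2L^2$. Then $\rho$
is deterministic, and the proof of Proposition~\ref{prop:main} needs only the
single scale $s=\rho/(16c)$. A run is therefore good with probability at least
$1-2e^{-c}$, and Lemma~\ref{lem:likely} holds with $C_k=2k+\log(4/\delta)$.

In Lemma~\ref{lem:doubling}, a low step size in round $k/2$ now satisfies
$32\eta L\sqrt{B/(2k)}\le4d_0$. Since $\sqrt{2k}\le2^{2^{k/2-1}}$ for $k\ge4$,
this gives
\[
k\le2+2\ell\le4\ell,\qquad\text{where}\quad
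\ell=\log\log_+\frac{d_0}{\eeps L\sqrt B}.
\]
Proposition~\ref{prop:bisection} is unchanged. Theorem~\ref{thm:main} thus holds
for this variant with $L^2T$ in place of $G_T$, with
$T\ge\max\{B/(16\ell),1\}$, and with $C=\log\frac1\delta+\ell$. In particular,
no double-logarithmic factor remains when $\eeps$ is of order $d_0/(L\sqrt B)$.

\end{document}
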